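\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Imeas}{I_{\mathrm{m}}}
\allowdisplaybreaks

\begin{document}
\title{Weighted Entropy Bound for the Feedback-Assisted Classical
Capacity of a Finite-Dimensional Quantum Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a family of weak converse bounds on the classical capacity of a
finite-dimensional quantum channel assisted by classical feedback. The
family is indexed by the weight given to entanglement between sender and
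receiver. Weight one gives Wilde's recent refinement of the maximum
output entropy bound. A smaller weight gives a strictly better bound for
every qubit channel that is not entanglement breaking and takes at most
one pure input to a pure output. The new bound is nearly tight on the
standard examples for which feedback helps. If a rocket channel, or a
retrocorrectable channel whose dimensions are powers of two, delivers
$b$ qubits and discards $c$, then its feedback-assisted classical and
quantum capacities are $2b^2/(2b+c)$ and $b^2/(b+c)$, to within $0.61$.
The same formulas hold to within $\log_2(1+2^{-b})$ when $c$ out of
$b+c$ qubits are discarded after a uniformly random unitary that is
disclosed to the receiver. There the entropy, entanglement-of-formation,
$\Upsilon$-information and entanglement-assisted bounds are all at
least $b$.
\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a classical memoryless channel unchanged
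\cite{S56}. For quantum channels the answer depends on the channel.
Bowen showed that quantum feedback raises the classical capacity to the
entanglement-assisted capacity \cite{B04}, which therefore bounds the
capacity $C_\leftarrow$ with classical feedback. Bowen and Nagarajan
showed that classical feedback is of no use for entanglement-breaking
channels \cite{BN05}. In the other direction, Bennett, Devetak, Shor,
and Smolin constructed retrocorrectable channels, for which
$C_\leftarrow$ exceeds the Holevo information \cite{BDSS06}. Smith and
Smolin obtained an unbounded gain over the unassisted capacity with
their rocket channels \cite{SS09}.

Ding, Quek, Shor, and Wilde bounded $C_\leftarrow$ for an arbitrary
channel by its maximum average output entropy \cite{DQSW19}.
Ref.~\cite{DKQSWW23} added bounds based on the $\Upsilon$-information.
Most recently, Wilde \cite{W26} sharpened the entropy bound by tracking
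entanglement of formation, and arrived at an expression that Winter and
Yang had studied for potential capacities \cite{WY16}. These results
settle several channels for which feedback does not help. However, each
of the bounds is at least the rate at which entanglement can be
distilled from the Choi state of the channel. In the examples of
\cite{BDSS06,SS09} this rate is as large as the quantum output allows.

Our aim is a bound that is free of this limitation. For every
finite-dimensional channel and every $\theta\in[0,1]$ we prove
$C_\leftarrow\leq\Lambda_\theta$ (Theorem~\ref{thm:main}), where
$\Lambda_0$ is the entanglement-assisted capacity and $\Lambda_1$ is the
single-letter bound of \cite{W26}. Two further results show what is
gained by optimizing $\theta$. First,
$\inf_\theta\Lambda_\theta<\Lambda_1$ for every qubit channel that is
not entanglement breaking and takes at most one pure input to a pure
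output (Theorem~\ref{thm:qubit}). Second, the bound determines
$C_\leftarrow$ to within $0.61$ bits for rocket channels and for
retrocorrectable channels whose dimensions are powers of two. For a
scrambled erasure channel the error is exponentially small in the number
of output qubits (Theorem~\ref{thm:examples}), and the improvement over
the bounds above can be an unbounded factor. We obtain the
feedback-assisted quantum capacities of these channels to the same
accuracy.

The converse follows the method of \cite{DQSW19,W26}. One tracks the sum
of the information that the receiver has about the message and the
entanglement that he shares with the sender. The choice of entanglement
of formation for the second term is due to \cite{W26}. We multiply that
term by $\theta$, which acts as a Lagrange multiplier for an
entanglement budget, like the budget in Shor's trade-off theorem
\cite{Shor04}. This change is simple, but it has a price. For
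$\theta<1$ the receiver's quantum memory no longer drops out of the
bound, and memories of every dimension have to be controlled. We do so
with an entropy inequality for group twirls in the case of the examples,
and with a recovery argument in the case of qubit channels.

Section~\ref{sec:protocol} specifies the protocols.
Section~\ref{sec:measure} introduces the weighted information measure
and its two properties, and Section~\ref{sec:bound} derives the bound.
Section~\ref{sec:examples} treats the examples, and
Section~\ref{sec:conclusion} concludes. The two arguments that control
the memory are in the appendices.

\section{Protocol for feedback-assisted communication over a flagged channel}
\label{sec:protocol}

All quantum systems are finite-dimensional, with no fixed limit on the
size of the memories. Logarithms are to base two, and $h_2$ is the
binary entropy.

A \emph{flagged channel} $\N$ is specified by a random variable $\Sigma$
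and channels $\N^s_{A\to B}$ that depend measurably on its value $s$. At
each use a fresh value $s$ is drawn, $\N^s$ acts on the input, and the
receiver Bob obtains $B$ and $s$. An ordinary channel is the case of
constant $\Sigma$. We write $V_s\colon A\to BE$ for an isometric
extension of $\N^s$.

The sender Alice holds a message $W$, uniform on $M$ values, and a
memory $A'$. Bob holds a memory $R$. The memories start in a maximally
entangled state of Schmidt rank $2^L$, independent of $W$. The register
$F$ holds the classical transcript, which both parties know. Each of $n$
rounds has three steps.
\begin{enumerate}
\item Bob applies an instrument with finitely many outcomes to $R$ and
feeds back the outcome, which is appended to $F$.
\item Alice applies a channel $A'\to A'A$ that may depend on $W$.
\item Alice sends $A$ through $\N$. Bob adds $B$ to his memory and feeds
back the flag, which is appended to $F$.
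\end{enumerate}
All operations may depend measurably on $F$. Feedback is free, so
returning the flag loses no generality. At the end Bob measures $R$ to
guess $W$, and he errs with probability $\varepsilon$.

Let $\rho^{(i)}_A$ be the average input in round $i$, and set
$\overline\rho=\frac1n\sum_i\rho^{(i)}_A$. As in \cite{DQSW19}, we allow
a constraint $\Tr H\overline\rho\leq P$ for a Hamiltonian $H$. Outside
Theorem~\ref{thm:main} we take $H=0$ and $P=0$.

The capacity $C_\leftarrow(\N)$ is the supremum of the rates
$\frac1n\log M$ attainable with $L=0$ and $\varepsilon\to0$. The quantum
capacity $Q_\leftarrow(\N)$ is defined by the same kind of protocol,
with qubits transmitted at an entanglement fidelity that tends to one.

\section{Weighted information measure for analysis of protocol}
\label{sec:measure}

The entanglement of formation $E_F(Y:X)$ is the least average entropy of
$X$ over pure-state decompositions of a state on $YX$. It is convex, and
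it does not increase on average under local operations and classical
communication \cite{BDSW96}. Let $\Imeas(X;E)$ be the maximum of
$I(J;X)$ over measurements of $E$ with outcome $J$ \cite{HV01}. For a
pure state on $YXE$, the Koashi--Winter identity \cite{KW04} reads
\begin{equation}
E_F(Y:X)=S(X)-\Imeas(X;E).\label{eq:KW}
\end{equation}

Fix $\theta\in[0,1]$. At any point of the protocol, let $\tau^{w,f}$ be
the state of Alice's systems $\hat A$ and Bob's systems $\hat B$, given
the message and the transcript. Our information measure is
\begin{equation}
\Phi_\theta\equiv I(W;\hat BF)
+\theta\,\Ex_{w,f}\,E_F(\hat A:\hat B)_{\tau^{w,f}}.
\end{equation}
The next two lemmas are weighted versions of the corresponding steps in
\cite{DQSW19,W26}.

\begin{lemma}\label{lem:free}
Steps 1 and 2 of a round do not increase $\Phi_\theta$.
\end{lemma}

\begin{proof}
Step 1 is a channel on $\hat BF$, and step 2 leaves the state of
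$W\hat BF$ unchanged. So the first term does not increase, by data
processing. For fixed $(w,f)$ the two steps consist of local operations
and classical communication, so the second term does not increase
either.
\end{proof}

To describe step 3, define for a state $\rho_{AR}$
\begin{equation}
g_\theta(\rho_{AR})\equiv
\Ex_s\big[(1-\theta)S(B|R)+\theta\,\Imeas(BR;E)\big],\label{eq:g}
\end{equation}
where both terms are evaluated on $V_s\rho_{AR}V_s^\dagger$. Then set
\begin{equation}
G_\theta(\rho_A)\equiv\inf\sum_kp_k\,g_\theta(\rho^k_{AR}).
\end{equation}
The infimum is over all systems $R$ and all finite ensembles with
$\sum_kp_k\rho^k_A=\rho_A$. The function $G_\theta$ is bounded, and it
is convex because ensembles can be merged.

\begin{lemma}\label{lem:channel}
If the average input is $\rho_A$, then step 3 increases $\Phi_\theta$ by
at most $\Ex_sS(\N^s(\rho_A))-G_\theta(\rho_A)$.
\end{lemma}

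\begin{proof}
First consider a single state $\tau_{A'AR}$, and let
$\omega^s=\N^s(\tau)$. Choose a pure-state decomposition
$\{q_k,\psi^k\}$ of $\tau$ with
$E_F(A'A:R)_\tau=\sum_kq_kS(R)_{\psi^k}$. Let the subscript $s,k$ refer
to the pure state $V_s\psi^kV_s^\dagger$. Convexity of $E_F$ and
\eqref{eq:KW} give
\begin{multline*}
E_F(A':BR)_{\omega^s}-E_F(A'A:R)_\tau\\
\leq\sum_kq_k\big[S(B|R)-\Imeas(BR;E)\big]_{s,k}.
\end{multline*}
Concavity of conditional entropy gives
$S(B|R)_{\omega^s}\geq\sum_kq_kS(B|R)_{s,k}$. Combining the two,
\begin{multline}
\Ex_s\big[S(B|R)-\theta E_F(A':BR)\big]_{\omega^s}
+\theta E_F(A'A:R)_\tau\\
\geq\sum_kq_k\,g_\theta(\psi^k_{AR})\geq G_\theta(\tau_A).
\label{eq:pointwise}
\end{multline}
Now apply this to $\tau=\tau^{w,f}$ and average over $(w,f)$. The
average of the left side is at least $G_\theta(\rho_A)$. Indeed, the
epigraph of $G_\theta$ is a finite-dimensional convex set, and so it
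contains the mean of every bounded distribution on it.

The new flag is independent of $WRF$. Hence the first term of
$\Phi_\theta$ increases by
\begin{align*}
I(W;B|RF\Sigma)&=S(B|RF\Sigma)-S(B|RWF\Sigma)\\
&\leq\Ex_sS(\N^s(\rho_A))-S(B|RWF\Sigma).
\end{align*}
Adding the increase of the second term and using the averaged form of
\eqref{eq:pointwise} proves the lemma.
\end{proof}

\section{Weighted entropy bound}
\label{sec:bound}

The two lemmas lead to the quantity
\begin{equation}
\Lambda_\theta(\N)\equiv\sup_{\rho:\Tr H\rho\leq P}
\big[\Ex_sS(\N^s(\rho))-G_\theta(\rho)\big].
\end{equation}

\begin{theorem}\label{thm:main}
For every finite-dimensional flagged channel $\N$, every protocol as in
Section~\ref{sec:protocol}, and every $\theta\in[0,1]$,
\begin{equation}
(1-\varepsilon)\log M\leq n\Lambda_\theta(\N)+\theta L+h_2(\varepsilon).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
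Initially $\Phi_\theta=\theta L$. By Lemmas~\ref{lem:free}
and~\ref{lem:channel}, its final value is at most
\[
\theta L+\sum_{i=1}^n
\big[\Ex_sS(\N^s(\rho^{(i)}))-G_\theta(\rho^{(i)})\big].
\]
The summand is a concave function of the input, so the sum is at most
$n$ times its value at $\overline\rho$, and hence at most
$n\Lambda_\theta(\N)$. On the other hand, $E_F\geq0$, data processing,
and Fano's inequality show that the final value is at least
$(1-\varepsilon)\log M-h_2(\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor:cap}
For every such $\N$ and $\theta$,
\[
C_\leftarrow(\N)\leq\Lambda_\theta(\N),\qquad
Q_\leftarrow(\N)\leq\frac{\Lambda_\theta(\N)}{2-\theta}.
\]
\end{corollary}

\begin{proof}
The first bound is the case $L=0$ of \eqref{eq:main}. Suppose that a
protocol transmits $k$ qubits with entanglement fidelity
$1-\varepsilon$. With $L=k$ initial ebits, superdense coding turns it
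into a protocol for $2k$ bits with error probability $\varepsilon$. Thus
$(2-2\varepsilon-\theta)k\leq n\Lambda_\theta+1$, which gives the second
bound.
\end{proof}

The endpoints of the family are known bounds. At $\theta=0$, strong
subadditivity shows that a single purification of $\rho_A$ attains
$G_0(\rho_A)$. So $\Lambda_0$ is the mutual information of the channel,
which is the bound from \cite{B04}.

At $\theta=1$ we have $G_1\geq0$. A mixture $\sum_sp_s\N^s$ is obtained
by ignoring a flag, so Theorem~\ref{thm:main} contains both entropy
bounds of \cite{DQSW19} in finite dimensions. Moreover
$\Imeas(BR;E)\geq\Imeas(B;E)$, so a trivial $R$ is optimal in $G_1$. For
an ordinary channel, \eqref{eq:KW} then gives
\begin{multline}
\Lambda_1(\N)=\sup_{\{p_k,\rho_k\}}
\Big[S\Big(\sum_kp_k\N(\rho_k)\Big)-\sum_kp_kS(\N(\rho_k))\\
+\sum_kp_kE_F(A':B)_{\N(\psi_k)}\Big],\label{eq:L1}
\end{multline}
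where $\psi_k$ is a purification of $\rho_k$ on $A'A$. This is the
Winter--Yang expression \cite{WY16}, shown to bound $C_\leftarrow$ in
\cite{W26}.

Appendix~\ref{app:qubit} proves that $\theta=1$ is not the best choice
for a large class of qubit channels.

\begin{theorem}\label{thm:qubit}
Let $\N$ be a qubit-to-qubit channel that is not entanglement breaking,
and suppose that at most one pure input state has a pure output. Then
$\Lambda_\theta(\N)<\Lambda_1(\N)$ for all $\theta<1$ sufficiently close
to one.
\end{theorem}

The theorem applies to the depolarizing channel
$\rho\mapsto\lambda\rho+(1-\lambda)I/2$ for $1/3<\lambda<1$, and to the
amplitude damping channel for every damping probability in $(0,1)$.

\section{Examples}
\label{sec:examples}

In the following flagged channels, $V_s\colon A\to BE$ is a random
unitary and $s$ is its description. We write $d_B=2^b$ and $d_E=2^c$,
with $b,c\geq1$.

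\emph{Scrambled erasure channel.} Here $b$ and $c$ are integers, and
$V_s$ is either a Haar-random unitary or a uniformly random Clifford
unitary on $b+c$ qubits.

\emph{Retrocorrectable channel} \cite{BDSS06}. We take $b$ and $c$ to be
integers. For independent Haar-random unitaries $U_j$ and $U'$,
\[
V_s=\Big(\sum_jU_j\otimes|j\rangle\langle j|\Big)(I\otimes U').
\]

\emph{Rocket channel} \cite{SS09}. Here $d_B=d_E=d$ is any integer
$d\geq2$, and $X,Z$ are the shift and clock operators. For independent
Haar-random unitaries $U$ and $U'$,
\[
V_s=\Big(\sum_jZ^j\otimes|j\rangle\langle j|\Big)(U\otimes U').
\]

\begin{theorem}\label{thm:examples}
Let $\delta=\log(1+2^{-b})$ for the scrambled erasure channel, and let
$\delta=0.61$ for the retrocorrectable and rocket channels defined
above. Then, with $\theta=2b/(2b+c)$,
\begin{gather}
\frac{2b^2}{2b+c}\leq C_\leftarrow\leq\Lambda_\theta
\leq\frac{2b(b+\delta)}{2b+c},\label{eq:Cex}\\
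\frac{b^2}{b+c}\leq Q_\leftarrow\leq\frac{b(b+\delta)}{b+c}.
\label{eq:Qex}
\end{gather}
\end{theorem}

The converse rests on one entropy inequality, which we need in two
settings. In each, $P_w$ is the Pauli or Weyl operator on $B$ with label
$w\in\mathsf W$, the register $J$ takes values in a group $\mathsf J$,
and $\mathcal F$ is a family of homomorphisms $\mathsf J\to\mathsf W$.
\begin{enumerate}
\item[(i)] $\mathsf W=\mathbb F_2^{2b}$, $\mathsf J=\mathbb F_2^c$, and
$\mathcal F$ consists of all linear maps.
\item[(ii)] $\mathsf W=\mathbb Z_d^2$ with $P_{(x,z)}=X^xZ^z$,
$\mathsf J=\mathbb Z_d$, and $\mathcal F$ consists of the three maps
that send $j$ to $(0,j)$, $(j,0)$, and $(j,j)$.
\end{enumerate}
For a state $\tau_{JBR}=\sum_j|j\rangle\langle j|\otimes\tau_j$ and
$\mu\in\mathcal F$, put
\[
\tau^\mu_{BR}=\sum_jP_{\mu(j)}\,\tau_j\,P_{\mu(j)}^\dagger .
\]

\begin{lemma}\label{lem:twirl}
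In either setting there is a probability distribution on $\mathcal F$
such that, for every system $R$ and every such state $\tau$,
\[
\Ex_\mu\big[b-S(B|R)_{\tau^\mu}\big]
\leq\frac{2b}{2b+c}\big[b+c-S(JB|R)_\tau\big].
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:twirl}.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:examples}]
\emph{Upper bounds.} Fix a state $\rho_{AR}$. Measuring $E$ in the basis
$\{|j\rangle\}$ produces
\[
\omega^s_{JBR}=\sum_j|j\rangle\langle j|\otimes
K^s_j\rho_{AR}K_j^{s\dagger},\qquad K^s_j=\langle j|_EV_s .
\]
For the first two channels we use setting (i) and put
$\tau^s=\omega^s$. For the rocket channel we use setting (ii), and we
define $\tau^s$ like $\omega^s$ but with
$Z^{-j}K^s_j=U\otimes\langle j|U'$ in place of $K^s_j$. In all cases
$S(JB|R)_{\tau^s}=S(JB|R)_{\omega^s}$. We claim that, for every
$\mu\in\mathcal F$,
\begin{equation}
\Ex_sS(B|R)_{(\tau^s)^\mu}=\Ex_sS(B|R)_{\omega^s}.\label{eq:inv}
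\end{equation}

For the scrambled erasure channel, the unitary
$\sum_jP_{\mu(j)}\otimes|j\rangle\langle j|$ agrees, up to phases that
depend on $j$, with a product of controlled Pauli gates. This product is
a Clifford unitary, and multiplying $V_s$ by it preserves the
distribution of $V_s$. For the retrocorrectable channel, the tuples
$(P_{\mu(j)}U_j)_j$ and $(U_j)_j$ have the same distribution. For the
rocket channel, each of $X$ and $XZ$ is a phase times a unitary
conjugate of $Z$. So $P_{\mu(j)}$ is proportional to $YZ^jY^\dagger$ for
a fixed unitary $Y$. The factor $Y^\dagger$ is absorbed by the
Haar-random $U$, and the factor $Y$ does not change entropies. This
proves \eqref{eq:inv}.

Averaging Lemma~\ref{lem:twirl} over $s$ and using \eqref{eq:inv}, we
get
\[
\Ex_s\big[S(B|R)-\theta S(JB|R)\big]_{\omega^s}\geq b-\theta(b+c).
\]
Also $\Imeas(BR;E)\geq I(J;BR)=S(J)+S(B|R)-S(JB|R)$. Inserting both
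inequalities into \eqref{eq:g} yields
\begin{equation}
g_\theta(\rho_{AR})\geq
b-\theta b-\theta\big[c-\Ex_sS(J)_{\omega^s}\big].\label{eq:gex}
\end{equation}

The memory has now disappeared, and it remains to show that
$c-\Ex_sS(J)\leq\delta$. By concavity of entropy we may assume that the
state entering the random unitary before the measurement is pure. For
the scrambled erasure channel, both ensembles are unitary 2-designs
\cite{DLT02}. The outcome probabilities therefore satisfy
\[
\Ex_s\sum_jp_j^2=\frac{d_B+1}{d_Bd_E+1}\leq\frac{1+2^{-b}}{d_E},
\]
and we conclude from $\Ex_sS(J)\geq-\log\Ex_s\sum_jp_j^2$. For the other
two channels, $J$ comes from measuring the second input in a Haar-random
basis. Each $p_j$ then has the distribution $\mathrm{Beta}(1,d_E-1)$,
and so
\begin{equation}
\Ex_sS(J)=\frac1{\ln2}\sum_{k=2}^{d_E}\frac1k
\geq c-\frac{1-\gamma}{\ln2}>c-0.61,\label{eq:harm}
\end{equation}
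where $\gamma$ is Euler's constant.

Hence $G_\theta\geq b-\theta(b+\delta)$. Since $S(\N^s(\rho))\leq b$, it
follows that $\Lambda_\theta\leq\theta(b+\delta)$.
Corollary~\ref{cor:cap} and the identity $\theta/(2-\theta)=b/(b+c)$
give both upper bounds.

\emph{Lower bounds.} We use the strategy of \cite{BDSS06,SS09}: some
channel uses generate entanglement, and the others spend it. To generate
it, Alice sends half of a maximally entangled state. Once she has
learned $s$, she applies the complex conjugate of $V_s$ to her half.
This leaves $b$ perfect ebits between her and Bob.

To send classical data, Alice applies a Weyl operator to her half of
$b+c$ shared ebits and transmits it. For a uniformly random Weyl
operator, Bob's average state given $s$ has entropy $2b+c$, and each
signal state has entropy $c$. The coding theorem of \cite{H98,SW97} thus
gives $2b$ bits per use. Generation and consumption balance when a
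fraction $b/(2b+c)$ of the uses carries data. This proves the lower
bound in \eqref{eq:Cex}.

For quantum data, the father protocol \cite{DHW04} sends
$\frac12I(A';B\Sigma)=b$ qubits per use and consumes
$\frac12I(A';E\Sigma)=c$ ebits, where $A'$ purifies the maximally mixed
input. A fraction $b/(b+c)$ of the uses can then carry data, which
proves the lower bound in \eqref{eq:Qex}.

If $s$ is continuous, Bob rounds it to a finite net in the uses that
carry data, so that the two coding theorems apply in finite dimensions.
By continuity of entropy, the loss vanishes as the net is refined.
\end{proof}

\medskip
For the rocket channel, Theorem~\ref{thm:examples} gives
\[
\tfrac23\log d\leq C_\leftarrow\leq\tfrac23\log d+0.41 .
\]
For the retrocorrectable channel with $b=c=1$, the sum in
\eqref{eq:harm} allows $\delta=1-1/(2\ln2)$, and hence
$C_\leftarrow<0.853$. With two-way classical communication, all three
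channels transmit $b$ qubits per use by teleportation. So $C_\leftarrow$
can be smaller than the two-way assisted quantum capacity, already for a
two-qubit input. We know of no earlier proof of such a separation.

Let us compare with earlier bounds on the Clifford scrambled erasure
channel, which is an ordinary finite-dimensional channel once the flag
is included in the output. Its Choi state yields $b$ perfect ebits under
local operations and classical communication, and so has $E_F\geq b$.
By \eqref{eq:L1}, the bound of \cite{W26} is at least $b$. By convexity
of $E_F$, so is the bound of \cite{DQSW19}, for every decomposition of
the channel as a mixture. The bounds of \cite{DKQSWW23} are divergences,
no smaller than the relative entropy, from maps whose normalized Choi
operators have a partial transpose of trace norm at most one. They are
therefore at least the Rains bound \cite{R01} of the Choi state, and
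hence at least $b$. The same holds per use for tensor powers. Finally,
the entanglement-assisted capacity is $2b$. In contrast, for $c=b^3$ the
upper bound in \eqref{eq:Cex} tends to zero as $b\to\infty$.

Feedback does help on this channel, as the purity argument of
\cite{SS09} shows. Let $\Omega$ be the average of the swap of two copies
of $B$, pulled back through $V_s\otimes V_s$. By the 2-design property,
its eigenvalues are $(d_E\pm d_B)/(d_Bd_E\pm1)$, so that
$\|\Omega\|_\infty\leq2^{-b}+2^{-c}$. For any input to $m$ uses, the
average purity of the output given the flags is then at most
$(2^{-b}+2^{-c})^m$. By the Holevo bound, the unassisted capacity is at
most $\log(1+2^{b-c})$. For $b=c$ this is one bit, while
$C_\leftarrow\geq2b/3$.

\section{Conclusion}
\label{sec:conclusion}

Giving entanglement an adjustable weight produces a bound that, in
finite dimensions, is never worse than the entropy bound or its
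single-letter refinement by entanglement of formation. It is strictly
better than that refinement on the qubit channels of
Theorem~\ref{thm:qubit}, and it is tight up to a small additive term on
the channels of Theorem~\ref{thm:examples}.

The results have limits. The bound is a weak converse. It involves a
memory of unbounded dimension, so we have no general algorithm for
evaluating it. The improvement in Theorem~\ref{thm:qubit} is not
quantified, and it does not decide whether feedback helps those
channels. It would be interesting to know whether the lower bounds in
Theorem~\ref{thm:examples} are exact for the scrambled erasure channel.

\appendices

\section{Entropy inequality for group twirls}
\label{app:twirl}

Here we prove Lemma~\ref{lem:twirl}. The argument is a version of Han's
inequality \cite{Han78}. It uses the known submodularity of entropy
under commuting twirls (see, e.g., \cite{GJL17}), which we derive along
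the way.

Let the abelian group $\mathsf G=\mathsf W\times\mathsf J$ act on states
of $JBR$, with $(w,i)$ applying $P_w$ to $B$ and the shift
$|j\rangle\mapsto|j-i\rangle$ to $J$. For a subgroup $T$, let $\T_T$ be
the uniform average of this action over $T$. Then
$\T_T\T_{T'}=\T_{T+T'}$. Define
\[
\phi(T)\equiv S(\T_{\mathsf G}\tau)-S(\T_T\tau).
\]
The state $\T_{\mathsf G}\tau$ is the product of $\tau_R$ and the
maximally mixed state of $JB$, so
\begin{equation}
\phi(0)=b+c-S(JB|R)_\tau.\label{eq:phi0}
\end{equation}
For the graph $T_\mu=\{(\mu(i),i):i\in\mathsf J\}$ of $\mu$, the
substitution $l=j-i$ gives
\[
\T_{T_\mu}\tau=2^{-c}\sum_l|l\rangle\langle l|\otimes
P_{-\mu(l)}\,\tau^\mu\,P_{-\mu(l)}^\dagger .
\]
This state has entropy $c+S(\tau^\mu)$, and so
\begin{equation}
\phi(T_\mu)=b-S(B|R)_{\tau^\mu}.\label{eq:phimu}
\end{equation}

We claim that if subgroups $T_1,\ldots,T_m$ contain $T$ and together
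generate $\mathsf G$, then
\begin{equation}
\frac1m\sum_{i=1}^m\phi(T_i)\leq\frac{m-1}{m}\,\phi(T).\label{eq:han}
\end{equation}
Whenever $T\subseteq T'$, the operator $\log\T_{T'}\tau$ is invariant
under $T'$, and hence $\phi(T)-\phi(T')=D(\T_T\tau\|\T_{T'}\tau)$. Put
$T_{\leq i}=T+T_1+\cdots+T_i$. Data processing under
$\T_{T_{\leq i-1}}$ gives
\[
\phi(T)-\phi(T_i)\geq\phi(T_{\leq i-1})-\phi(T_{\leq i}).
\]
The right sides sum to $\phi(T)-\phi(\mathsf G)=\phi(T)$, which proves
\eqref{eq:han}.

In setting (ii), the three graphs are generated by $(0,1,1)$, $(1,0,1)$,
and $(1,1,1)$. These vectors have determinant one, so they generate
$\mathbb Z_d^3$. Take $\mu$ uniform and apply \eqref{eq:han} with $T=0$
and $m=3$. Since $b=c$, the lemma follows from \eqref{eq:phi0} and
\eqref{eq:phimu}.

In setting (i), construct random subspaces
$0=T^{(0)}\subset\cdots\subset T^{(c)}$ by adjoining to $T^{(k)}$ a
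uniformly random vector outside $T^{(k)}+\mathsf W$. Then $T^{(c)}$ is a
complement of $\mathsf W$, that is, the graph of a random linear map
$\mu$.

Fix $k<c$ and $T^{(k)}$. The quotient $\mathsf G/T^{(k)}$ has dimension
$m=2b+c-k$, and the image $\overline{\mathsf W}$ of $\mathsf W$ is a
proper subspace of it. So the quotient has a basis that lies entirely
outside $\overline{\mathsf W}$. Apply to this basis a uniformly random
automorphism that preserves $\overline{\mathsf W}$. Such automorphisms
act transitively on the vectors outside $\overline{\mathsf W}$.
Adjoining any one of the resulting $m$ basis vectors to $T^{(k)}$
therefore gives a subspace distributed as $T^{(k+1)}$. By
\eqref{eq:han},
\[
\Ex\,\phi(T^{(k+1)})\leq\frac{2b+c-k-1}{2b+c-k}\,\Ex\,\phi(T^{(k)}).
\]
The product of these factors over $k=0,\ldots,c-1$ is $2b/(2b+c)$.
Together with \eqref{eq:phi0} and \eqref{eq:phimu}, this proves
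Lemma~\ref{lem:twirl}.

\section{Strict improvement for qubit channels}
\label{app:qubit}

Here we prove Theorem~\ref{thm:qubit}. The idea is that a memory which
is correlated with the output must increase the measured information.
Let $\N$ satisfy the hypotheses, and fix an isometric extension with
$\dim E\leq4$. For an input $\rho_{AR}$, put
\[
\Delta(\rho_{AR})\equiv\Imeas(BR;E)-\Imeas(B;E)\geq0 .
\]

\begin{lemma}\label{lem:rigid}
For every $\eta>0$ there is a $\kappa<\infty$ such that
$I(B;R)\leq\eta+\kappa\Delta(\rho_{AR})$ for all $R$ and all
$\rho_{AR}$.
\end{lemma}

\begin{proof}
Suppose not. Since $I(B;R)\leq2$, there are states $\rho^{(m)}_{AR}$,
with $R$ depending on $m$, for which $\Delta\to0$ and $I(B;R)>\eta$.
Pass to a subsequence on which $\rho^{(m)}_A\to\rho_A$. Because
$I(B;R)\leq2S(A)$, the qubit state $\rho_A$ is not pure, and so it is
positive definite.

Choose a measurement of $E$ that attains $\Imeas(B;E)$ for $\rho^{(m)}$.
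The quantity $I(J;B)$ is convex in the measurement and does not decrease
under refinement. We may therefore take an extremal rank-one
measurement, which has at most $(\dim E)^2\leq16$ outcomes. It defines
an instrument
\[
\mathcal I_m(\cdot)=\sum_{j=1}^{16}|j\rangle\langle j|\otimes
K^{(m)}_j(\cdot)K_j^{(m)\dagger},
\]
where the $K_j^{(m)}$ are Kraus operators of $\N$. In the state
$\mathcal I_m(\rho^{(m)}_{AR})$ we have $I(J;R|B)\leq\Delta\to0$.

The Fawzi--Renner theorem \cite{FR15} provides a channel
$\mathcal R_m\colon B\to JB$ that recovers this state from its $BR$
marginal with fidelity at least $2^{-I(J;R|B)}$. The dimensions of $A$,
$B$, and $J$ are fixed. So along a further subsequence
$K_j^{(m)}\to K_j$, $\mathcal I_m\to\mathcal I$, and
$\mathcal R_m\to\mathcal R$, with the maps converging in diamond norm.
For $\mathcal L=\mathcal I-\mathcal R\circ\N$ it follows that
\begin{equation}
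\big\|(\mathcal L\otimes\mathrm{id}_R)(\rho^{(m)}_{AR})\big\|_1\to0.
\label{eq:Lzero}
\end{equation}
Tracing out $R$ gives $\mathcal L(\rho_A)=0$.

We show that $\rho_A$ spans the kernel of $\mathcal L$. The map
$\mathcal L$ preserves Hermiticity, so otherwise its kernel would
contain a nonzero traceless Hermitian operator. It would then contain a
line through $\rho_A$, and this line meets the Bloch sphere in two
distinct pure states $\psi_0$ and $\psi_1$. By hypothesis one of them,
say $\psi_1$, has a positive definite output. Hence
$\N(\psi_0)\leq t\N(\psi_1)$ for some $t<\infty$. Applying $\mathcal R$
gives $K_j\psi_0K_j^\dagger\leq tK_j\psi_1K_j^\dagger$ for all $j$.
Since $\N$ is not entanglement breaking, some $K_j$ has rank two. Then
$\psi_0\leq t\psi_1$, which is impossible.

The map $Y\mapsto Y-\rho_A\Tr Y$ thus vanishes on the kernel of
$\mathcal L$. So it equals $\mathcal M\circ\mathcal L$ for a fixed
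linear map $\mathcal M$, whose diamond norm is finite. By
\eqref{eq:Lzero},
$\|\rho^{(m)}_{AR}-\rho_A\otimes\rho^{(m)}_R\|_1\to0$. The conditional
entropy $S(B|R)$ is continuous in trace norm, uniformly in $\dim R$
\cite{AF04}. Hence $I(B;R)\to0$, a contradiction.
\end{proof}

Next we show that $\Lambda_1>\chi$, where $\chi$ is the Holevo
information of $\N$. The channel is not constant, so an optimal ensemble
of pure states contains two distinct states with positive probability.
One of them, say $\psi$, has a positive definite output, and so the
average output is positive definite too. Replace $\psi$ by
$(1-r)\psi+r\psi^\perp$. Entropy is differentiable at positive definite
states, so the first two terms of \eqref{eq:L1} sum to $\chi+O(r)$.

By the factorization law of \cite{K08}, sending half of a purification
of the new state through $\N$ gives concurrence
$C=2\sqrt{r(1-r)}\,C_\N$. Here $C_\N$ is the concurrence of the Choi
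state, which is positive because $\N$ is not entanglement breaking.
Wootters' formula $E_F=h_2\big((1+\sqrt{1-C^2})/2\big)$ \cite{W98} then
shows that the last term of \eqref{eq:L1} is of order $r\log(1/r)$. For
small $r$ it dominates, and so $\Lambda_1>\chi$.

Finally, take $\eta=(\Lambda_1-\chi)/2$ and the corresponding $\kappa$
from Lemma~\ref{lem:rigid}. For every $\theta<1$ with
$\theta\geq(1-\theta)\kappa$,
\begin{align*}
g_\theta(\rho_{AR})
&=(1-\theta)\big[S(B)-I(B;R)\big]+\theta\big[\Imeas(B;E)+\Delta\big]\\
&\geq(1-\theta)\big[S(B)-\eta\big]+\theta\,\Imeas(B;E).
\end{align*}
Averaging over an ensemble and subtracting from the entropy of the
average output gives
\[
\Lambda_\theta\leq(1-\theta)(\chi+\eta)+\theta\Lambda_1
=\Lambda_1-(1-\theta)\eta<\Lambda_1,
\]
which is the statement of Theorem~\ref{thm:qubit}.

\end{document}
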